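# WHEN DOES ADAPTIVE HL-GAUSSIAN STOP GROWING? EXACT STABILITY THRESHOLDS FOR A LEARNED SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive HL-Gaussian (AHL-Gaussian) learns the support of a categorical critic by gradient descent on the projection error. Its design assumes that truncation pushes the support outward while discretization holds it back. We determine exactly when the support is held back. For every number of bins $m\ge 11$, there is a critical value $\alpha_c$ of the ratio $\alpha$ of Gaussian width to bin width, with $4\pi\alpha_c^2=m-\frac1{2\pi}\log\frac m2+o(1)$. Below it, every bounded stream of targets produces a bounded support. At or above it, every nonzero target enlarges every support, however wide. Bootstrapping adds a second exact threshold. For $\alpha<\alpha_c$, tabular AHL-Gaussian is bounded on all finite MDPs if and only if the discount is below an explicit critical value. Otherwise the support and the values diverge exponentially on a five-state MDP. The method's default hyperparameters lie in the stable region, but some settings in its ablation grid do not.

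## 1 Introduction

Value functions in deep reinforcement learning are increasingly trained by classification. HL-Gaussian (Imani & White, 2018; Farebrother et al., 2024) turns each Bellman target into a truncated Gaussian histogram and fits it with the cross-entropy (CE) loss. This requires a support interval, which is hard to choose in advance. The AHL-Gaussian paper (AHL) therefore learns the interval by minimizing the squared difference between each target and the mean of its histogram.

Nothing in this objective penalizes width explicitly. AHL argues that expansion stops because the projection error grows linearly with the interval. That growth, however, concerns a target whose position scales with the grid. A *fixed* target moves toward the center of the grid as the interval widens, and its error tends to a finite limit. Whether the objective ever pulls the interval back depends on the side from which this limit is approached.

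In this study, we ask **when the learned support stays bounded**. Earlier analyses bound the error on a given support (AHL; Imani et al., 2026; Chang et al., 2026), or prove convergence of other categorical methods on fixed supports (Rowland et al., 2018; Kaya & Hashemi, 2026). To our knowledge, neither boundedness nor divergence has been proved for a learned HL-Gaussian support.

We give necessary and sufficient conditions. First, we show that the support gradient undergoes a single task-independent transition, near $m=4\pi\alpha^2$. This result applies to any critic, including a neural network. We then include the feedback from the support to the Bellman targets and classify the tabular algorithm for all $m\ge11$, all smoothing ratios and all discounts, including the boundary cases.

## 2 Preliminaries

**Reinforcement Learning.** We describe a finite MDP by a replay distribution $\mathcal D$ on finitely many transitions $(s,a,r,s')$. It covers every pair $(s,a)$, and its conditional laws are those of the MDP. The discount is $\gamma\in[0,1)$, the optimal Bellman operator is $\mathcal T^*$, and $R=\max|r|$.

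**HL-Gaussian.** The support $[-\xi,\xi]$ has $m$ bins of width $w=2\xi/m$, and the Gaussian has standard deviation $\sigma=\alpha w$. We measure lengths in bins and put $h=m/2$. Let $z(y)$ be the center of the cell containing $y$ in the grid with edges $h+\mathbb Z$. The histogram of a target $\mu$ has mean $w\,g(\mu/w)$, where

$$g(x)=\mathbb E\big[z(Y)\,\big|\,|Y|\le h\big],\qquad Y\sim\mathcal N(x,\alpha^2).$$

The function $g$ is odd, bounded, analytic and increasing. We write $\kappa(x)=1-g(x)/x$ for the relative projection error, with $\kappa(0)=1-g'(0)$.

**AHL-Gaussian.** Let $\mathbb E_n$ average over the targets at step $n$, which are held fixed during differentiation. Starting from $\xi_0>0$, the support follows

$$\xi_{n+1}=\xi_n-\eta\,\mathcal L_n'(\xi_n),\qquad \mathcal L_n(\xi)=\mathbb E_n\big(w\,g(\mu/w)-\mu\big)^2. \tag{1}$$

**Tabular AHL-Gaussian.** Let $U_n(s,a)$ be the mean of the predicted histogram in bins, so that $Q_n=w_nU_n$. At each step we minimize the CE loss exactly, which averages the target histograms at each pair:

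$$X_n=\frac r{w_n}+\gamma\max_{a'}U_n(s',a'),\qquad U_{n+1}(s,a)=\mathbb E_{\mathcal D}[g(X_n)\mid s,a]. \tag{2}$$

We then apply (1) to the targets $\mu=w_nX_n$, weighted by $\mathcal D$. As in Algorithm 1 of AHL, moving the support leaves the logits unchanged.

## 3 Analysis

Throughout, $m\ge11$ and $\alpha>0$. Proofs are in Appendix B.

### 3.1 Support Gradient of AHL-Gaussian

Scale invariance reduces the support update to one function of one variable.

**Proposition 3.1.** *Update (1) is*

$$\xi_{n+1}=\xi_n\big(1+\eta\,\mathbb E_nF(\mu/w_n)\big),\qquad F(x)=\frac8{m^2}\,x^3\kappa(x)\kappa'(x). \tag{3}$$

*The function $F$ is even and analytic, and $F(x)/|x|$ has a finite positive limit as $|x|\to\infty$.*

A target located $x$ bins from the center widens the support if $F(x)>0$ and narrows it if $F(x)<0$. We allow any step size $\eta>0$ with $\eta\sup(-F)<1$. This is exactly the condition under which every batch keeps $\xi$ positive.

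### 3.2 Relationship between Support Growth and Smoothing Ratio

**Theorem 3.1.** *There is a number $\alpha_c=\alpha_c(m)$ satisfying*

$$\Big|\,4\pi\alpha_c^2-m+\frac1{2\pi}\log\frac m2\,\Big|\le\frac{\log^2(m/2)}{6m} \tag{4}$$

*for which the following hold.*

*(i) If $\alpha<\alpha_c$, then $F<0$ on a punctured neighborhood of $0$. Every uniformly bounded sequence of target batches gives $\sup_n\xi_n<\infty$.*

*(ii) If $\alpha\ge\alpha_c$, then $F(x)>0$ for all $x\ne0$. For every batch containing a nonzero target, $\mathcal L_n'<0$ on all of $(0,\infty)$. If the targets are uniformly bounded and $\inf_n\mathbb E_n\mu^2>0$, then $\xi_n\to\infty$. The rate is $\xi_n=\Theta(n^{1/4})$ when $\alpha>\alpha_c$.*

There is no intermediate regime in which the outcome depends on the task or the initial support. As soon as targets near the center stop pulling inward, no target anywhere pulls inward.

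**Remark 1.** The following heuristic explains the constant $4\pi$. Discretization contributes a ripple of size about $e^{-2\pi^2\alpha^2}$ and shape $\pm\sin2\pi x$. Near the center, truncation contributes a term of size about $e^{-m^2/8\alpha^2}$ and shape $\sinh(mx/2\alpha^2)$. At $m=4\pi\alpha^2$, both the exponents and the frequencies agree. The proof must therefore compare two exponentially small terms of nearly equal size.

### 3.3 Relationship between Support Growth and Discount Factor

Theorem 3.1(i) assumes bounded targets. With bootstrapping, a wider support permits larger values, which may demand a still wider support. For $\alpha<\alpha_c$, define

$$x_0=\inf\{x>0:F(x)>0\}\in(0,\infty),\qquad \Gamma=\max_{x\ge x_0}\frac{g(x)}x .$$

Both quantities depend only on $m$ and $\alpha$.

**Theorem 3.2.** *Tabular AHL-Gaussian has three regimes.*

*(i) If $\alpha\ge\alpha_c$, then $\xi_n\to\infty$ on every finite MDP with a nonzero reward, from every initialization. The predicted histograms of all pairs $(s,a)$ converge to one common histogram, and $Q_n$ converges to the fixed point of $g'(0)\,\mathcal T^*$.*

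*(ii) If $\alpha<\alpha_c$ and $\gamma\Gamma<1$, then $\xi_n$ and $Q_n$ are bounded on every finite MDP, from every initialization.*

*(iii) If $\alpha<\alpha_c$ and $\gamma\Gamma\ge1$, then for every $\xi_0$ and every allowed $\eta$ there is a five-state, one-action MDP, with a suitable replay distribution, on which $\xi_n$ and $\|Q_n\|_\infty$ grow exponentially from uniform initial histograms.*

Case (iii) involves no sampling noise and no generalization between states. It cannot occur on a fixed support, where $|Q_n|\le\xi$. We next estimate the critical discount $1/\Gamma$.

**Proposition 3.2.** *(i) Suppose $\alpha\ge1/3$ and $m\ge4\pi\alpha^2+\log m+3$. Then $\alpha<\alpha_c$ and $\Gamma=1+c\,e^{-2\pi^2\alpha^2}$, where $c\in[0.43,0.44]$ for odd $m$ and $c\in[0.25,2.01]$ for even $m$.*

*(ii) There is $\alpha_*<\alpha_c$ such that $\Gamma\le1$ for all $\alpha\in[\alpha_*,\alpha_c)$. These ratios keep the support bounded for every discount.*

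> **Key Finding:** The learned support is bounded on all finite MDPs exactly when $\alpha<\alpha_c$ and $\gamma\Gamma<1$. The number of bins limits the smoothing from above, at $\alpha^2\approx m/4\pi$. The horizon limits it from below: in the range of Proposition 3.2(i), the condition is $2\pi^2\alpha^2>\log\frac{c\gamma}{1-\gamma}$.

## 4 Evaluation at Published Hyperparameters

The numbers in this section follow from the results above. We ran no experiments.

The text of AHL defines $\alpha=\sigma/w$, whereas its hyperparameter tables list $w/\sigma$, so we consider both readings. By (4), $\alpha_c$ equals $0.924$, $1.560$ and $2.004$ for $m=11$, $31$ and $51$, each to within $0.002$.

| $m$ | $\sigma/w$ | Support bounded on all finite MDPs when |
|---|---|---|
| 51 | 1/3 | $\gamma<1/\Gamma\approx0.954$ |
| 51 | 1/2 | $\gamma<1/\Gamma\approx0.9969$ |
| 51 | 2/3 | $\gamma<1/\Gamma\approx1-7\cdot10^{-5}$ |
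| 51 | 3/2 | $\gamma<1/\Gamma\approx1-2\cdot10^{-20}$ |
| 51 | 3 | never |
| 11 | 3/2 | never |

**Default setting.** With $51$ bins, ratio $1.5$ and $\gamma=0.99$, the support is bounded under either reading. Under either reading, the ablation value $3$ falls outside the stable region.

**Number of bins.** The ratio $\sigma/w=1.5$ needs at least $29$ bins. With $11$ bins, equation (11) below gives $g'(0)\le0.9965$. At $\gamma=0.99$, the value of a constant positive reward is then underestimated by more than 25% in the limit, although the support becomes arbitrarily wide.

**Discount factor.** The setting $m=51$, $\sigma/w=0.5$ is stable at $\gamma=0.99$. It can diverge at the commonly used $\gamma=0.997$.

## 5 Conclusion and Future Work

We have determined when minimizing the projection error keeps a learned HL-Gaussian support bounded. Too much smoothing removes every inward force, and too little lets bootstrapping amplify the discretization ripple.

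Our results concern plain gradient steps in exact arithmetic. For large $m$, the central forces near $\alpha_c$ are below floating-point precision, so the first threshold matters most when bins are few. In the stable regime we prove boundedness, and convergence remains open. Theorem 3.1 covers the recentered variant of AHL by measuring targets from the center, but Theorem 3.2 treats only the symmetric support.

## A Related Work

**HL-Gaussian and learned supports.** The objective (1) and the truncation-versus-discretization viewpoint are taken from AHL, which builds on the bias analysis of Imani et al. (2026). Chang et al. (2026) learn the support with a width penalty and a coverage constraint. They bound the Bellman error and study the support's trajectory experimentally. Our theorems concern the unpenalized objective. Adaptive rescaling of scalar targets appears earlier in van Hasselt et al. (2016).

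**Stability of value learning.** Rowland et al. (2018) and Kaya & Hashemi (2026) analyze the linear-interpolation projection on fixed supports. Divergence caused by function approximation is classical (Baird, 1995; Gordon, 1995). In Theorem 3.2(iii), the amplification instead comes from the label encoding, and the learned support makes it unbounded.

**Rounding and monotonicity.** The Fourier series for a rounded mean is classical, as is integration by parts against a periodic Bernoulli function; see Janson (2006) and Plaue & Gutzeit (2026). We use both. Lemma B.1 applies the power-series rule of Biernacki & Krzyż (1955), and Lemma B.2 uses likelihood-ratio ordering (Karlin, 1968).

## B Proofs

### B.1 Proof of Proposition 3.1

Differentiating $\mathcal L_n=\mathbb E_n[\mu^2\kappa(\mu/w)^2]$ gives (3). We also have

$$x^3\kappa\kappa'=(x-g)(g-xg'),\qquad g'=\alpha^{-2}\operatorname{Cov}\big(z(Y),Y\,\big|\,|Y|\le h\big).$$

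As $x\to\infty$, the conditional probability of missing the last bin decays exponentially. Hence $g\to h-\frac12$ and $xg'\to0$, which gives the limit. $\square$

### B.2 Proof of Theorem 3.1

We write $\kappa$ as an average of a sequence $D_1,D_3,D_5,\dots$. We then show that, near and above the threshold, only its first term can be out of order.

Put $\rho(y)=e^{-y^2/2\alpha^2}$, $\chi(y)=z(y)-y$, and

$$t=h/\alpha,\qquad\tau=2\pi\alpha,\qquad t\tau=\pi m,\qquad E_t=te^{-t^2/2},\qquad E_\tau=\sqrt{2\pi}\,e^{-\tau^2/2}.$$

For odd $k\ge1$, define

$$A_k=\int_0^hz(y)y^k\rho\,dy,\qquad B_k=\alpha^2k\int_0^hy^{k-1}\rho\,dy=\alpha^2h^k\rho(h)+\int_0^hy^{k+1}\rho\,dy,$$

$$D_k=1-A_k/B_k<1,\qquad H_k=B_k/(\alpha^2h^k\rho(h)).$$

With $u=1-y^2/h^2$, let $f_k=(y/h)^k\rho(y)/\rho(h)=(1-u)^{k/2}e^{t^2u/2}$. The two expressions for $B_k$ give

$$H_k=1+\alpha^{-2}\int_0^hyf_k\,dy=1+\frac{t^2}2\int_0^1f_k\,du=1+\frac{t^2}{k+2}H_{k+2}. \tag{5}$$

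These identities hold for all real $k>0$. They show that $H_k$ is strictly decreasing and log-convex in $k$.

**Lemma B.1.** *Near zero, $F(x)=C\,D_1(D_3-D_1)x^4+O(x^6)$ with $C>0$. If $0\le D_1\le D_3<D_5<\cdots$, then $F(x)>0$ for all $x\neq0$.*

*Proof.* Let $\theta=x/\alpha^2>0$. Expanding $g=\int_0^hz\sinh(\theta y)\rho\,dy\big/\int_0^h\cosh(\theta y)\rho\,dy$ gives

$$\kappa(x)=\frac{\sum_{k\text{ odd}}D_kB_k\theta^k/k!}{\sum_{k\text{ odd}}B_k\theta^k/k!}. \tag{6}$$

Thus $\kappa=D_1+(D_3-D_1)B_3\theta^2/(6B_1)+O(\theta^4)$, which proves the first claim. Under the weights in (6), $x\kappa'(x)=\operatorname{Cov}(k,D_k)$. The hypothesis of the second claim therefore makes both $\kappa$ and $\kappa'$ positive. $\square$

**Lemma B.2.** *Suppose $(D_k)_{k\ge k_0}$ is nondecreasing at $\alpha$. Then it is strictly increasing at every $\bar\alpha>\alpha$. If it is also nonnegative at $\alpha$, it is positive at $\bar\alpha$.*

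*Proof.* Bars denote quantities at $\bar\alpha$. We have $\bar\rho=\rho e^{\lambda y^2}$ for some $\lambda>0$. Hence $\bar A_k=\sum_j\lambda^jA_{k+2j}/j!$ and

$$\sum_{j\ge0}\frac{\lambda^j}{j!}B_{k+2j}=\bar B_k-(\bar\alpha^2-\alpha^2)h^k\bar\rho(h).$$

Let $\omega_k$ be the probability distribution with $\omega_k(k+2j)\propto\lambda^jB_{k+2j}/j!$. Then

$$1-\bar D_k=\Big(1-\frac{1-\alpha^2/\bar\alpha^2}{\bar H_k}\Big)\sum_l\omega_k(l)(1-D_l).$$

The first factor lies in $(0,1)$ and strictly decreases in $k$. The ratio $\omega_{k+2}(l)/\omega_k(l)$ is proportional to $l-k$, so $\omega_{k+2}$ stochastically dominates $\omega_k$. The second factor is therefore positive and nonincreasing for $k\ge k_0$. It is at most $1$ when the $D_l$ are nonnegative. $\square$

Let $c_k=B_kD_k/\alpha^{k+2}$. Since $B_{k+2}=(k+2)\alpha^2(1-1/H_k)B_k$,

$$D_{k+2}-D_k\ \text{ has the sign of }\ c_{k+2}-(k+2)(1-1/H_k)c_k. \tag{7}$$

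For an odd polynomial $P$, put $f(v)=P(v)e^{-v^2/2}$ and define the truncation and ripple terms

$$\mathsf T[P]=f(t)+\frac1\alpha\int_t^\infty\chi(\alpha v)f(v)\,dv,\qquad\mathsf R[P]=\frac1\alpha\int_0^\infty\chi(\alpha v)f(v)\,dv.$$

By definition, $c_k=\mathsf T[v^k]-\mathsf R[v^k]$. Write $\mathrm{He}_k$ for the monic Hermite polynomials with weight $e^{-v^2/2}$.

**Lemma B.3.** *If $f$ is nonincreasing on $[t,\infty)$, then $f(t)\le\mathsf T[P]\le f(t)+\frac tm\int_t^\infty f$. For odd $k$,*

$$\mathsf R[v^k]=(-1)^{(k-1)/2}\sqrt{2\pi}\sum_{j\ge1}(-1)^{jm}\frac{\mathrm{He}_k(j\tau)}{j\tau}e^{-j^2\tau^2/2}.$$

*Proof.* On each cell, $\chi$ decreases linearly from $\frac12$ to $-\frac12$. Since $\alpha t$ is an edge and $1/(2\alpha)=t/m$, both bounds follow. For the formula, use $\chi(y)=\sum_{j\ge1}(-1)^{jm}\sin(2\pi jy)/(\pi j)$, whose partial sums are uniformly bounded. Each term is integrated by differentiating $\int_0^\infty\cos(\omega v)e^{-v^2/2}dv=\sqrt{\pi/2}\,e^{-\omega^2/2}$ a total of $k$ times. $\square$

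**Two reference ratios.** Write $t^2=\pi me^\ell$, $\tau^2=\pi me^{-\ell}$ and $L=\log(m/2)>1.7$. The difference $\delta=t^2-\tau^2=2\pi m\sinh\ell$ decreases in $\alpha$. Define $\alpha_-<\alpha_+$ by

$$\delta=L+9\ell\ \text{ at }\alpha_-,\qquad\delta=L-2/m\ \text{ at }\alpha_+.$$

The first equation has a unique solution because $2\pi m>9$, and this solution has $\ell>0$. It is equivalent to $E_\tau=(t/\tau)^4E_t$.

At $\alpha_-$, the inequality $\ell\le\delta/(2\pi m)$ gives $\delta\le1.15L$ and $\ell\le0.0284$. Using also $L\le0.521\sqrt m$ and $t^2\ge\pi m+\delta/2$, we obtain

$$1.7\le\delta\le0.34t,\quad\tau\ge5.79,\quad5.9\le t\le1.029\tau,\quad8\alpha^2\ge6.8\qquad\text{at }\alpha_-. \tag{8}$$

At $\alpha_+$ we have $t>\tau\ge5.79$, $\tau^2\ge3m$, $\delta\ge1.5$ and $E_\tau\le e^{-1/m}E_t$. Finally, $\sum_{j\ge2}je^{-(j^2-1)/2}<e^{-1/2}$ implies

$$\sum_{j\ge2}j^Ne^{-(j^2-1)\tau^2/2}\le e^{-\tau^2/2}\qquad(N\le\tau^2,\ \tau\ge1). \tag{9}$$

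**Lemma B.4.** *At $\alpha_-$, we have $D_3<D_5<D_7<\cdots$.*

*Proof.* Let $k=2n+1\ge3$, $K=k+2$ and $p=t^2-K$. We prove $D_K>D_k$ in three ranges, using (8) throughout.

• **Case (i): $p\ge1.5t$.** Take $P=v^K-Kv^k$. The expression $v(\log f)'=k+2v^2/(v^2-K)-v^2$ decreases on $[t,\infty)$. At $t$ it equals $2t^2/p-p-2<0$. Lemma B.3 therefore gives

$$\mathsf T[P]\ge E_t\,t^{2n+2}(1-K/t^2).$$

The standard Hermite–Laguerre identities (Szegő, 1975, Ch. V) give $\mathrm{He}_K(v)+K\,\mathrm{He}_k(v)=v^3\Pi(v^2)$, where

$$\Pi(X)=(-2)^nn!\,L_n^{(3/2)}(X/2)=X^n-nKX^{n-1}+\tbinom n2K(K-2)X^{n-2}-\cdots.$$

The zeros of this Laguerre polynomial are real. They have mean $K$ and mean square $K(2K-5)$. Applying AM–GM to their squared distances from $X>0$ yields

$$|\Pi(X)|\le X^n\big(1-2\tfrac KX(1-\tfrac KX)\big)^{n/2}.$$

Put $q=K/\tau^2$. Since $K\le\tau^2+\delta-1.5t$, we have $q\le1-1.16/\tau$. In particular $|\Pi(X)|\le X^n$ for $X\ge\tau^2$.

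We claim that $|\Pi(\tau^2)|\le\tau^{2n}(1-q)$. For $n=1$ this is an equality. For $n\ge2$ and $q\le\frac12$, it follows from $1-2q(1-q)\le1-q$. For $q>\frac12$, we have $n=(q\tau^2-3)/2\ge0.41q\tau^2$. The unimodal function $q^2(1-q)$ is at least $0.72/\tau$ at both ends of $[\frac12,1-1.16/\tau]$. Hence

$$nq(1-q)\ge0.295\tau\ge\log(\tau/1.16)\ge-\log(1-q).$$

The claim follows because $(1-2q(1-q))^{n/2}\le e^{-nq(1-q)}$.

By Lemma B.3, (9) and $E_\tau=(t/\tau)^4E_t$,

$$|\mathsf R[P]|\le E_\tau\tau^{2n+2}\big(1-q+e^{-\tau^2/2}\big)\le E_t\,t^{2n+2}\big(1-q+e^{-\tau^2/2}\big).$$

Now $q-K/t^2=K\delta/(t\tau)^2\ge8/\tau^4>e^{-\tau^2/2}$, so $c_K>Kc_k$. In the same way,

$$|\mathsf R[v^5]|\le E_\tau\tau^4\big(1-10\tau^{-2}+15\tau^{-4}+e^{-\tau^2/2}\big)<E_tt^4\le\mathsf T[v^5].$$

Thus $c_5>0$, and by induction $c_K>0$ throughout this case. The inequalities $c_K>0$ and $c_K>Kc_k$ make the expression in (7) positive, whatever the sign of $c_k$.

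For the other two cases, let $b=\frac18-\frac12\chi^2$. This function is continuous, takes values in $[0,\frac18]$, vanishes at edges, and satisfies $b'=\chi$ between edges. Therefore

$$D_k=\frac{1+e_k}{H_k},\qquad e_k=-\alpha^{-2}\int_0^h\chi f_k\,dy=\alpha^{-2}\int_0^hb\,\frac{df_k}{dy}\,dy.$$

We must show

$$e_k-e_K<(1+e_K)(H_k/H_K-1). \tag{10}$$

Let $G=f_k-f_K=uf_k$. It is unimodal and vanishes at both endpoints. Also, (5) and $(1-u)e^u\le e^{-u^2/2}$ give $H_l\le1+0.887t$ for real $l\ge t^2$.

• **Case (ii): $0<p<1.5t$.** For $0<l\le S$, the inequality $\log(S/l)\ge2(S-l)/(S+l)$ gives

$$\max_{0\le u\le1}(1-u)^{l/2}e^{Su/2}\le\exp\frac{(S-l)^2}{2(S+l)}.$$

Hence $\max f_K\le\exp\frac{2.25t}{4t-3}\le1.91$. Since $f_K$ is unimodal and equals $1$ at $h$, we get $1+e_K\ge1-0.91/6.8\ge0.86$.

By (5), $H_k/H_K-1=p/K+1/H_K\ge p/t^2$. By log-convexity, this quantity is also at least its value at $K=t^2$, which is $1/H_{t^2}\ge0.94/t$. The right side of (10) is thus at least $0.8\max(p,t)/t^2$.

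For the left side, use $u\le\frac2{et}e^{tu/2}$ to get

$$e_k-e_K\le\frac{\max G}{8\alpha^2}\le\frac{2e^{\psi(p)-1}}{6.8\,t},\qquad\psi(p)=\frac{(p+t+2)^2}{2(2t^2+t-p-2)}.$$

This bound is increasing and convex in $p$. For $t\ge5.9$ we have $\psi(t)\le1.41$ and $\psi(1.5t)\le2.17$. The bound at these two points is at most $0.45/t$ and $0.95/t$. It is therefore at most $0.64\max(p,t)/t^2$ throughout the case, which proves (10).

• **Case (iii): $p\le0$.** Now $f_K$ increases on $[0,h]$, so $e_K\ge0$. Also,

$$e_k-e_K\le\frac1{2\alpha^2}\int_0^hG\,dy,\qquad H_k-H_K=\frac1{\alpha^2}\int_0^hyG\,dy.$$

Let $\langle\cdot\rangle$ denote averages under the density proportional to $G\,dy$. It suffices to show $2\langle y\rangle>H_K$.

Integrating the derivative of $yu^2f_k$ over $[0,h]$ gives $t^2\langle u^2\rangle+(3-p)\langle u\rangle=4$. Hence $\langle u\rangle\le2/t$. Since $y\ge h(1-u)$ and $m=t\tau/\pi\ge0.309t^2$,

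$$2\langle y\rangle\ge0.309\,t(t-2)>1+0.887t\ge H_K.\qquad\square$$

**Lemma B.5.** *For even $m$, we have $D_3>D_1$ on $(0,\alpha_+]$, while $D_1$ is negative on $(0,\alpha_-]$ and positive at $\alpha_+$. For odd $m$, we have $D_1>0$ on $(0,\alpha_+]$, while $D_3-D_1$ is negative on $(0,\alpha_-]$ and positive at $\alpha_+$.*

*Proof.* Here $t\ge5.79$ throughout. By (7), $D_3-D_1$ has the sign of $J=c_3-3c_1+3c_1/H_1$. Note that $c_1/H_1=D_1E_t$. Lemma B.3 gives

$$c_1=D_1\int_0^te^{-v^2/2}dv=T_1-\sqrt{2\pi}\sum_{j\ge1}(-1)^{jm}e^{-j^2\tau^2/2},\qquad1\le\frac{T_1}{E_t}\le1+\frac1m, \tag{11}$$

$$J=T_3+\frac{3c_1}{H_1}+\sqrt{2\pi}\,\tau^2\sum_{j\ge1}(-1)^{jm}j^2e^{-j^2\tau^2/2},\qquad0\le\frac{T_3}{E_t}-(t^2-3)\le\frac{t^2}m. \tag{12}$$

• **Even $m$.** By (5), $\tau^2H_1\ge\tau^2t^2/3>3$. Hence $J\ge\sqrt{2\pi}\sum_j(j^2\tau^2-3/H_1)e^{-j^2\tau^2/2}>0$.

Next, $c_1\le(1+1/m)E_t-E_\tau$, and this bound increases with $\alpha$. It is negative at $\alpha_-$, where $(t/\tau)^4\ge1+2\delta/\tau^2\ge1+3.4/(\pi m)$. At $\alpha_+$, (9) gives $c_1\ge E_t\big(1-e^{-1/m}(1+e^{-3m/2})\big)>0$.

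• **Odd $m$.** The series in (11) alternates with decreasing terms, so $c_1>0$. Put $\Theta=\sum_{j\ge1}(-1)^{j-1}j^2e^{-j^2\tau^2/2}$. For $\tau\ge3$, we have $e^{-\tau^2/2}-4e^{-2\tau^2}\le\Theta\le e^{-\tau^2/2}$. At $\alpha_+$ this gives

$$J/E_t\ge t^2-3-\tau^2e^{-1/m}\ge\delta-3+\frac{3m}{m+1}>0.$$

Suppose $\alpha\le\alpha_-$ and $\tau\ge3$. Then (11) gives $D_1<0.03$, so

$$J\le E_t\big((1+1/m)t^2-2.9\big)-\sqrt{2\pi}\,\tau^2\big(e^{-\tau^2/2}-4e^{-2\tau^2}\big).$$

The right side increases with $\alpha$ in this range. At $\alpha_-$ we have $t^2/m\le3.24$ and $\tau^2E_\tau/E_t=t^4/\tau^2\ge t^2+\delta$. The right side is then at most $E_t(0.35-\delta)<0$.

Suppose finally that $\tau<3$. Put $\nu=\pi/\tau>\pi/3$, so that $t=m\nu$. Poisson summation gives

$$\sqrt{2\pi}\,\tau^2\Theta=2\nu\sum_{i=1,3,5,\dots}(i^2\nu^2-1)e^{-i^2\nu^2/2}\ge0.17\,\nu^3e^{-\nu^2/2}.$$

Since $D_1<1$, the first two terms of (12) total at most $2m^3\nu^3e^{-m^2\nu^2/2}$. This is smaller than the last bound because $2m^3e^{-(m^2-1)/2}<0.17$. Hence $J<0$. $\square$

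*Proof of Theorem 3.1.* By Lemma B.5, the continuous function $\alpha\mapsto D_1(D_3-D_1)$ has a smallest zero $\alpha_c\in(\alpha_-,\alpha_+)$ and is negative before it. Moreover, $0\le D_1\le D_3$ at $\alpha_c$.

Lemmas B.4 and B.2 give $D_3<D_5<\cdots$ at $\alpha_c$. Applying Lemma B.2 again gives $0<D_1<D_3<\cdots$ for every $\alpha>\alpha_c$. Lemma B.1 now yields both claims about the sign of $F$.

For (4), note that $4\pi\alpha^2=\sqrt{m^2+\delta^2/4\pi^2}-\delta/2\pi$. At $\alpha_c$ we have $L-2/m\le\delta\le L+1.65L/m\le1.15L$. Therefore

$$-\frac{0.263L}m\le4\pi\alpha_c^2-m+\frac L{2\pi}\le\frac1{\pi m}+\frac{(1.15L)^2}{8\pi^2m}.$$

Since $L>1.7$, both ends are at most $L^2/(6m)$ in absolute value.

Now suppose all targets satisfy $|\mu|\le M$. In case (i), $w_n$ cannot increase when $w_n\ge M/x_0$. Proposition 3.1 gives $w_{n+1}\le C(w_n+M)$ at every step, for a constant $C$. Hence $w_n$ is bounded.

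In case (ii), $w_n$ increases. By the moment assumption, a fixed positive fraction of each batch is bounded away from zero. If $w_n$ were bounded, $\mathbb E_nF(\mu/w_n)$ would have a positive lower bound, contradicting (3). For $\alpha>\alpha_c$, Lemma B.1 gives $F(x)=\Theta(x^4)$ near zero. Thus $\xi_{n+1}-\xi_n=\Theta(\xi_n^{-3})$, and so $\xi_n^4=\Theta(n)$. $\square$

### B.3 Proof of Theorem 3.2

Let $M_n$ be the maximum of $|X_n|$ over transitions. By (2),

$$M_n\le R/w_n+h,\qquad M_{n+1}\le R/w_{n+1}+\gamma g(M_n). \tag{13}$$

• **Case (i).** The sequence $w_n$ is nondecreasing. If it were bounded, then $\mathbb E_{\mathcal D}F(X_n)\to0$, and so $M_n\to0$ and $U_n\to0$. By (2), this forces $r/w_n\to0$ for every reward, a contradiction. Hence $w_n\to\infty$.

Since $\kappa\ge0$, we have $g(M_n)\le M_n$, so (13) gives $M_n\to0$. Every histogram therefore converges to that of the target $0$, and $w_{n+1}/w_n\to1$. Moreover,

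$$Q_{n+1}(s,a)=\mathbb E_{\mathcal D}\Big[\frac{w_{n+1}}{w_n}\big(1-\kappa(X_n)\big)\big(r+\gamma\max_{a'}Q_n(s',a')\big)\,\Big|\,s,a\Big].$$

The multiplier tends uniformly to $g'(0)\in(0,1]$. If $Q_\infty$ is the fixed point of $g'(0)\mathcal T^*$, then $\|Q_{n+1}-Q_\infty\|_\infty\le(\gamma+o(1))\|Q_n-Q_\infty\|_\infty+o(1)$. Convergence follows.

• **Case (ii).** Put $\lambda=\gamma\Gamma<1$. Since $g$ increases, $\gamma g(x)\le\lambda\max(x,x_0)$ for $x\ge0$. Let $W=\max\{w_0,\,2R/((1-\lambda)x_0)\}$. Whenever $w_{n+1}>W$, (13) gives

$$M_{n+1}\le\tfrac{1+\lambda}2\max(M_n,x_0).$$

Consider a maximal run of times with $w_n>W$. It begins with $M_n\le R/W+h$. After at most $N$ steps, with $N$ independent of the run, $M_n\le x_0$ holds for the rest of the run. From then on $F(X_n)\le0$, so the support cannot grow.

Each step satisfies $w_{n+1}\le C(w_n+R)$ by Proposition 3.1 and (13). The run is entered from a width of at most $W$. Hence $w_n$ is bounded uniformly over all runs, and $|Q_n|\le\xi_n$ is bounded too.

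• **Case (iii).** Here $\Gamma>1$. The maximum defining $\Gamma$ is not attained at $x_0$. If it were, $\kappa$ would be negative near $x_0$. By analyticity, $F>0$ immediately to the right of $x_0$, so $g(x)/x$ would increase there, a contradiction.

It follows that $\gamma g(x)=x$ has a largest solution $x_*>x_0$, and $\gamma g(x)<x$ beyond it. Choose $x_1\in(x_0,x_*)$ with $F(x_1)>0$, and put $q=x_1/x_*$.

By continuity, there is an interval $I=[x_*,x_*+\zeta]$, with $\zeta>0$, on which $F(q\gamma g(y))\ge F(x_1)/2$. There is also $\beta>0$ with $\gamma g(x_*+\zeta+\beta)\le x_*+\zeta$. Thus $y\mapsto\gamma g(y+\beta')$ maps $I$ into itself for all $\beta'\in[0,\beta]$.

Use the following MDP.

| State | Reward | Next state |
|---|---|---|
| $s_0$ | $0$ | $s_0$ |
| $s_1$ | $r_1=w_0x_*$ | $s_1$ |
| $s_2$ | $0$ | $s_1$ with probability $q$, otherwise $s_0$ |
| $s_3$ | $0$ | $s_2$ |
| $s_4$ | $r_4$ | $s_0$ |

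Give $s_3$ replay weight $1-\epsilon$ and each other state weight $\epsilon/4$. Choose $\epsilon>0$ small enough that

$$F_*=(1-\epsilon)F(x_1)/2-\epsilon\sup(-F)>0.$$

As $r_4\to\infty$, Proposition 3.1 gives $w_1\to\infty$. Also $w_2\ge(1-\eta\sup(-F))w_1$. We can therefore fix $r_4$ so that $w_1,w_2\ge r_1/\beta$.

Let $y_n=\gamma U_n(s_1)$. Since $U_0=0$, we have $U_n(s_0)=0$ for all $n$ and $y_1=x_*$. Furthermore,

$$y_{n+1}=\gamma g(y_n+r_1/w_n),\qquad X_{n+1}(s_3)=q\gamma g(y_n).$$

By induction, $y_n\in I$ and $w_n\ge r_1/\beta$ for all $n\ge1$, while $w_{n+1}\ge(1+\eta F_*)w_n$ for all $n\ge2$. Finally, $Q_n(s_1)\ge w_nx_*/\gamma$, so the values grow exponentially as well. $\square$

### B.4 Proof of Proposition 3.2

(i) The inequality $\alpha<\alpha_c$ follows from (4). Put $\varepsilon=e^{-2\pi^2\alpha^2}\le0.112$. The Fourier series of $\chi$ gives

$$S(x):=\mathbb E\,z(Y)-x=\sum_{j\ge1}(-1)^{jm}\varepsilon^{j^2}\frac{\sin2\pi jx}{\pi j},\qquad\Big|\frac{S(x)}x-2(-1)^m\varepsilon\,\frac{\sin2\pi x}{2\pi x}\Big|\le0.003\,\varepsilon.$$

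For $x>0$, the function $\mathbb E[z(Y)\mid|Y|=y]=z(y)\tanh(xy/\alpha^2)$ is nondecreasing in $y\ge0$. Conditioning on $|Y|\le h$ therefore gives $g(x)-x\le S(x)$. Since $\sin v/v$ lies in $[-0.2173,1]$, the upper bounds on $c$ follow.

For the lower bounds, take $x=0.715$ if $m$ is odd and $x=1.25$ if $m$ is even. Then $S(x)/x$ is at least $0.431\varepsilon$ and $0.251\varepsilon$, respectively. Let $d=h-x\ge2\pi\alpha^2+\frac12\log m+\frac14\ge2$. Using $z(Y)\le Y+\frac12$ and the Gaussian tail bound,

$$\mathbb E\big[(z(Y)-x)\mathbf 1_{Y>h}\big]\le\frac\alpha2e^{-d^2/2\alpha^2}\le\frac\alpha2m^{-\pi}e^{-\pi/2}\varepsilon\le10^{-4}\varepsilon.$$

The corresponding expectation over $Y<-h$ is negative. Hence $\mathbb P(|Y|\le h)\,(g(x)-x)\ge S(x)-10^{-4}\varepsilon>0$, and so $g(x)-x\ge S(x)-10^{-4}\varepsilon$.

It remains to check that $x\ge x_0$. We have $\kappa(x)<0$, whereas $S(x-\frac12)<0$ gives $\kappa(x-\frac12)>0$. So $\kappa^2$ vanishes between these points and then increases somewhere before $x$. At such a place $F>0$, which proves $x_0<x$.

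(ii) Let $\alpha\in[\alpha_-,\alpha_c)$. Then $D_3<D_5<\cdots$ by Lemmas B.4 and B.2.

If $m$ is even, we also have $D_1<0$ and $D_1<D_3$. By (6), $\kappa$ increases strictly from a negative value toward $1$. Its unique positive zero is $x_0$, so $\Gamma=1$.

If $m$ is odd, then $D_1=D_3>0$ at $\alpha_c$. By continuity, both remain positive slightly below $\alpha_c$. All the $D_k$ are then positive, so $\kappa>0$ and $\Gamma<1$. $\square$
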